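# Fixed point sets of nonexpansive mappings with compact convex values in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the fixed point set of a nonexpansive multivalued self-mapping, with compact convex values, of a bounded closed convex subset of a real Hilbert space. The endpoint condition is not assumed. In the weak topology this set is an acyclic continuum, contractible in each of its neighbourhoods, although it can be totally disconnected in norm. If it contains no line segment, then in the weak topology it is also locally acyclic and has the fixed point property. A segment-free subset of a separable Hilbert space is a bounded linear image of such a fixed point set if and only if it is a Peano continuum in the weak topology. In contrast, in a separable infinite-dimensional Hilbert space, every nonempty weakly compact set becomes a fixed point set once either the boundedness of the domain or the convexity of the values is dropped.

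**Keywords** Nonexpansive multivalued mappings · Endpoint condition · Fixed point sets · Split problems · Hilbert spaces

**Mathematics Subject Classification** 47H04 · 47H09 · 47H10 · 54F15 · 55M20

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence. We write $K(C)$ for the family of nonempty norm compact subsets of $C$, $KC(C)$ for the family of its convex members, and $\mathcal H$ for the Hausdorff metric. A mapping $S:C\to K(C)$ is *nonexpansive* if $\mathcal H(Sx,Sy)\le\|x-y\|$ for all $x,y\in C$. Its *fixed point set* is $F(S)=\{x\in C:x\in Sx\}$.

The *split generalized equilibrium problem* of Kazmi and Rizvi [9] involves a bounded linear operator $A$ from $H$ to a second Hilbert space. It asks for a solution $x$ of one generalized equilibrium problem on $C$ such that $Ax$ solves another on a closed convex set $Q$. Phuengrattana and Klanarong [17] proposed a viscosity method for finding a point of

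$$\Gamma=F(S)\cap SGEP\cap VI(C,D),\tag{1.1}$$

where $SGEP$ and $VI(C,D)$ are the solution sets of this split problem and of a variational inequality. As is customary, they imposed the *endpoint condition*

$$Sp=\{p\}\quad\text{for all }p\in F(S).\tag{1.2}$$

This condition makes $F(S)$ convex, so that the limit can be described by a metric projection. They also noted, referring to [10], that convexity can fail without it. Condition (1.2) is restrictive: it fails for every constant mapping that is not single-valued. It is therefore natural to ask what replaces convexity, and which sets $A(F(S))$ can appear in the second space.

Questions of this kind go back to Schirmer [21]. Ricceri [19] proved that the fixed point set of a *contraction* with closed convex values is an absolute retract; see also [7]. Gel'man [6] and Gabor [5] studied conditions for connectedness and acyclicity of fixed point sets of multivalued mappings. For nonexpansive mappings with closed convex values on a whole Banach space of dimension at least two, Saint Raymond [20] showed that the fixed point set can be disconnected.

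On a norm compact domain, acyclicity follows from Ricceri's theorem by approximation in the manner of Browder and Gupta [2], and we claim no novelty for that case. On a general bounded domain this argument breaks down. The fixed point set is only weakly compact, while the retractions obtained from contractions are only norm continuous.

We prove the following results for nonexpansive $S:C\to KC(C)$, without (1.2).

- If $C$ is bounded, then $F(S)$ is an acyclic continuum in the weak topology. It also retains the local cohomological behaviour and the fixed point property of a convex set, except along line segments contained in it (Theorem 3.1).
- For bounded domains, the segment-free sets of the form $A(F(S))$ in a separable Hilbert space are exactly the segment-free weak Peano continua (Theorem 3.5).
- Among domains that are not contained in a line, weak connectedness of all fixed point sets characterizes boundedness (Theorem 3.6). Norm connectedness can fail completely even on a bounded domain (Example 3.8).

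The proof has two main ingredients. The first is a linear operator of finite rank that maps all fixed points to approximate fixed points. Its construction is inspired by Arveson's quasicentral approximate units [1]. The second is the selection rule of Nadler [15], which is used in [17] to choose successive points of the values of $S$. We apply it along a straight line, as in Moreau's catching-up scheme [14]. If the resulting selection nearly fixes the end of a segment, then the whole segment is nearly fixed by $S$. Dold's fixed point transfer [4] converts this fact into cohomological information.

## 2 Preliminaries

For a nonempty closed convex set $E$, the metric projection $P_E$ is nonexpansive and satisfies

$$\|z-P_Ez\|^2+\|P_Ez-w\|^2\le\|z-w\|^2,\qquad z\in H,\ w\in E.\tag{2.1}$$

The letters $P,P_1,P_2,\dots$ denote orthogonal projections of finite rank, and $P^\perp=I-P$. The sets $\{x:\|Px\|<c\}$, $c>0$, form a base of weak neighbourhoods of $0$. A *polytope* is the convex hull of a nonempty finite set. A set is *segment-free* if it contains no segment $[x,y]$ with $x\ne y$. We write $t_+=\max\{t,0\}$.

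**Lemma 2.1** *If $S:C\to KC(C)$ is nonexpansive, then $(x,u)\mapsto P_{Sx}u$ is norm continuous.*

*Proof* Put $a=P_{Sx}u$ and $b=P_{Sy}u$. The point $b$ is within $\|x-y\|$ of $Sx$, so $\langle u-a,b-a\rangle\le\|u-a\|\|x-y\|$. Adding the symmetric inequality gives
$$\|a-b\|^2\le(\|u-a\|+\|u-b\|)\|x-y\|.$$
The dependence on $u$ is nonexpansive. □

The next lemma is Lami Dozo's demiclosedness principle [12]. We include a proof because we need it for nets.

**Lemma 2.2** *Let $S:C\to K(C)$ be nonexpansive. If a bounded net in $C$ satisfies $x_\alpha\rightharpoonup x$ and $\operatorname{dist}(x_\alpha,Sx_\alpha)\to0$, then $x\in Sx$.*

*Proof* We have $\operatorname{dist}(x_\alpha,Sx)\le\|x_\alpha-x\|+o(1)$. Since $Sx$ is compact, some $w\in Sx$ satisfies $\|x_\alpha-w\|\le\|x_\alpha-x\|+o(1)$ along a subnet. But

$$\|x_\alpha-w\|^2=\|x_\alpha-x\|^2+\|x-w\|^2+o(1),\tag{2.2}$$

so $w=x$. □

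A *continuum* is a nonempty compact connected Hausdorff space. A *Peano continuum* is a metrizable locally connected continuum. By the Hahn–Mazurkiewicz theorem, every Peano continuum is a continuous image of $[0,1]$; see [16]. An *$R_\delta$-set* is a space homeomorphic to the intersection of a decreasing sequence of compact metric absolute retracts.

We write $\check H^*$ for Čech cohomology with coefficients in an arbitrary fixed field, and $\widetilde H^*$ for its quotient by the constants. A space is *acyclic* if $\widetilde H^*=0$.

**Lemma 2.3** ([8, 22])

(i) *Homotopic maps of compact Hausdorff spaces induce the same map in $\check H^*$. Every cohomology class of a closed subset of a compact Hausdorff space extends to a compact neighbourhood of that subset.*

(ii) *A nonempty compact subset of a metric absolute retract is an $R_\delta$-set if it is contractible in each of its neighbourhoods.*

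**Lemma 2.4** ([4]) *Let $\Pi$ be a polytope. For a compact polyhedron $\Lambda$ and a continuous map $f:\Lambda\times\Pi\to\Pi$, put*
$$\operatorname{Fix}f=\{(\lambda,x):f(\lambda,x)=x\},$$
*and let $\pi_f:\operatorname{Fix}f\to\Lambda$ be the projection. There are linear maps $\tau_f:\check H^*(\operatorname{Fix}f)\to\check H^*(\Lambda)$ such that:*

(i) $\tau_f\pi_f^*=\mathrm{id}$;

(ii) *if $j:\Lambda'\to\Lambda$ is a continuous map of compact polyhedra and $f'=f\circ(j\times\mathrm{id})$, then $j^*\tau_f=\tau_{f'}(j\times\mathrm{id})^*$.*

Here $\tau_f$ is the fixed point transfer. Property (i) holds because every continuous self-map of $\Pi$ has fixed point index one.

## 3 Main results

For $p\in F(S)$, define the *star* of $p$ by
$$\operatorname{St}(p)=\{x\in F(S):[p,x]\subset F(S)\}.$$
Under (1.2), every star equals $F(S)$. At the other extreme, $F(S)$ is segment-free exactly when $\operatorname{St}(p)=\{p\}$ for all $p\in F(S)$.

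**Theorem 3.1** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $H$, and let $S:C\to KC(C)$ be nonexpansive. Give $F=F(S)$ the weak topology. Then:*

(i) *$F$ is an acyclic continuum and is contractible in every weakly open subset of $H$ that contains it. If $H$ is separable, $F$ is an $R_\delta$-set.*

(ii) *Let $p\in F$, and let $V\supset\operatorname{St}(p)$ be open in $F$. There are compact neighbourhoods $Y\subset Z\subset V$ of $p$ in $F$ such that the restriction $\widetilde H^*(Z)\to\widetilde H^*(Y)$ is zero. In particular, $Y$ lies in one component of $Z$.*

(iii) *Let $p\in F$, and let $Y\subset F\setminus\operatorname{St}(p)$ be nonempty and compact. There is a compact set $Z$ with $Y\subset Z\subset F\setminus\{p\}$ such that the image of $\widetilde H^*(Z)\to\widetilde H^*(Y)$ has total dimension at most one.*

(iv) *For every continuous map $h:F\to F$, there is $x\in F$ with $[x,h(x)]\subset F$.*

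*Proof* Replacing $S$ by $S\circ P_C$ does not change $F$. We may therefore assume that $C=\{x:\|x\|\le R\}$ with $R>0$. In this proof $C$ carries the weak topology unless the norm is mentioned.

Put
$$\rho(x)=\operatorname{dist}(x,Sx),\qquad F^\varepsilon=\{x\in C:\rho(x)\le\varepsilon\}.$$
The function $\rho$ is $2$-Lipschitz in norm. By Lemma 2.2, $F$ and all stars are compact, and

$$\text{every neighbourhood of }F\text{ contains }F^\varepsilon\text{ for some }\varepsilon>0.\tag{3.1}$$

A *selection* means a norm continuous map $f:C\to C$ with $f(x)\in Sx$ for all $x$. An *$\varepsilon$-fixed point* of $f$ is a point $x$ with $\|f(x)-x\|\le\varepsilon$. The proof has nine steps.

**Step 1.** We show that for each $\varepsilon>0$ there is a polytope $\Pi\subset C$ such that

$$z\in Sx\ \text{ and }\ x=P_\Pi z\quad\Longrightarrow\quad\|x-z\|\le\varepsilon.\tag{3.2}$$

Otherwise, choose a violating pair $(x_\Pi,z_\Pi)$ for every polytope in $C$, and direct the polytopes by inclusion. Along a subnet, $x_\Pi\rightharpoonup x$ and $P_{Sx}z_\Pi\to w\in Sx$. Eventually $w\in\Pi$, and then (2.1) and nonexpansiveness give
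$$\varepsilon^2+\|x_\Pi-w\|^2\le\|z_\Pi-w\|^2\le\|x_\Pi-x\|^2+o(1).$$
This contradicts (2.2).

Brouwer's theorem, applied to $P_\Pi f$, now shows that every selection $f$ has an $\varepsilon$-fixed point for every $\varepsilon>0$. Since $x\mapsto P_{Sx}0$ is a selection, we recover Markin's result [13] that $F\ne\emptyset$.

**Step 2.** We show that for every $P$ and $\varepsilon>0$ there is a linear operator $T$ of finite rank with

$$\|T\|\le1,\qquad PT=P,\qquad T(F)\subset F^\varepsilon.\tag{3.3}$$

Choose $\eta>0$, then $r\in\mathbb N$, and then $\delta>0$, such that
$$R\sqrt{3\eta}+2R(1+\eta)^{-r}\le\varepsilon,\qquad(1+\eta)^r(2R\delta+\delta^2)\le\eta R^2.$$
Let $P_1=P$. Once $P_j$ is chosen, the set $S(P_jC)$ is totally bounded in norm. Hence there is $P_{j+1}\ge P_j$ with $\|P_{j+1}^\perp w\|\le\delta$ for all $w$ in this set. Comparing $Sy$ with $S(P_jy)$, we obtain

$$\|P_{j+1}^\perp z\|\le\|P_j^\perp y\|+\delta,\qquad y\in C,\ z\in Sy.\tag{3.4}$$

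Define
$$L=\sum_{j=1}^r\eta(1+\eta)^{j-1}P_j^\perp.$$
For $y\in C$ and $z\in Sy$, bound the first term of $\langle Lz,z\rangle$ by $\eta R^2$ and the remaining terms by (3.4). This gives

$$\langle Lz,z\rangle\le(1+\eta)\langle Ly,y\rangle+2\eta R^2.\tag{3.5}$$

Fix $x\in F$. The point $y=(I+L)^{-1}x$ belongs to $C$ and minimizes
$$\mathcal E(v)=\|v-x\|^2+\langle Lv,v\rangle.$$
Moreover, $\mathcal E(v)-\mathcal E(y)\ge\|v-y\|^2$ for all $v$, and $\langle Ly,y\rangle\le\mathcal E(0)\le R^2$. Since $x\in Sx$, some $z\in Sy$ satisfies $\|z-x\|\le\|y-x\|$. By (3.5),
$$\rho(y)^2\le\mathcal E(z)-\mathcal E(y)\le\eta\langle Ly,y\rangle+2\eta R^2\le3\eta R^2.$$

Put $T=P_r(I+L)^{-1}$. Then $\|T\|\le1$, and $PT=P$ because $PL=0$. Finally,
$$P_r^\perp(I+L)^{-1}=(1+\eta)^{-r}P_r^\perp,$$
so $\|Tx-y\|\le R(1+\eta)^{-r}$. Thus $\rho(Tx)\le\varepsilon$.

**Step 3.** We prove (i).

Let $V\supset F$ be weakly open. Choose $P$ and $c>0$ such that
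$$V_0=\{x\in C:\operatorname{dist}(Px,PF)<c\}\subset V.$$
By (3.1), there is $\varepsilon>0$ with $F^{3\varepsilon}\subset V_0$. Take $T$ as in (3.3). The weakly continuous homotopy $(1-t)x+tTx$ joins the inclusion of $F$ to $T|_F$ inside $V_0$. Since $T$ is weak-to-norm continuous, it remains to contract $F^\varepsilon$ inside $F^{3\varepsilon}$ in the norm topology. For this we use a Hilbert space version of Ricceri's retraction [19].

Choose $\theta\in(0,1)$ with $(1-\theta)R\le\varepsilon$, and put
$$\Phi(x)=P_{\theta Sx}x,\qquad\sigma(x)=\|x-\Phi(x)\|.$$
Then $|\sigma-\rho|\le\varepsilon$. For $y\in[x,\Phi(x)]$ we have
$$\sigma(y)\le\|y-\Phi(x)\|+\theta\|y-x\|\le\sigma(x).$$
The first inequality also gives $\sigma(\Phi(x))\le\theta\sigma(x)$. Hence the iterates $\Phi^j$ converge uniformly to a norm continuous map $\Phi^\infty$, and $\sigma\circ\Phi^\infty=0$.

The polygonal paths through $x,\Phi(x),\Phi^2(x),\dots$, parametrized by $[0,\infty]$, form a homotopy from the identity to $\Phi^\infty$. Follow it by the homotopy $\Phi^\infty((1-t)x)$. For $x\in F^\varepsilon$ we have $\sigma\le2\varepsilon$ throughout, so both homotopies stay in $F^{3\varepsilon}$.

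Thus $F$ is contractible in each of its neighbourhoods in $C$. By Lemma 2.3(i) it is acyclic, and hence connected. If $H$ is separable, the weakly compact convex set $C$ is a metrizable absolute retract, and Lemma 2.3(ii) applies.

**Step 4.** We prove an estimate that compensates for the lack of weak continuity of $S$.

Let $x_\alpha\rightharpoonup x$ in $C$. For each $\alpha$, take finitely many weights $t_i\ge0$ with sum one, vectors $g_i\in Sx_\alpha-x_\alpha$, and vectors $w_i$ of norm at most $4R$. Their dependence on $\alpha$ is suppressed. Suppose that $\sum_it_ig_i\to0$, and that $\max_i\|Pw_i\|\to0$ for each $P$. We claim that

$$\sum_it_i|\langle g_i,w_i\rangle|\to0.\tag{3.6}$$

Given $\delta>0$, choose $P$ with $Px=x$ and $\|P^\perp z\|\le\delta$ for all $z\in Sx$. Then
$$\|P^\perp(x_\alpha+g_i)\|\le\|x_\alpha-x\|+\delta,\qquad\|P^\perp x_\alpha\|^2=\|x_\alpha-x\|^2+o(1).$$
Since $\sum_it_ig_i\to0$, it follows that
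$$\sum_it_i\|P^\perp g_i\|^2=\sum_it_i\|P^\perp(x_\alpha+g_i)\|^2-\|P^\perp x_\alpha\|^2+o(1)\le4R\delta+\delta^2+o(1).$$
Also, $|\langle g_i,w_i\rangle|\le2R\|Pw_i\|+4R\|P^\perp g_i\|$. Hence the upper limit in (3.6) is at most $4R(4R\delta+\delta^2)^{1/2}$. Let $\delta\to0$.

**Step 5.** We construct selections that detect segments in $F$.

For $a\in F$, $n\in\mathbb N$ and $x\in C$, define
$$y_j=a+\frac jn(x-a),\qquad z_0=a,\qquad z_j=P_{Sy_j}z_{j-1},\qquad f_a^n(x)=z_n.$$
By Lemma 2.1, $f_a^n$ is a selection. Nonexpansiveness gives $\|z_j-z_{j-1}\|\le\|x-a\|/n$, so $\|z_n-a\|\le\|x-a\|$. With $g=f_a^n(x)-x$, this reads

$$\|g\|^2\le2\langle g,a-x\rangle.\tag{3.7}$$

For $t=j/n$, we have $\|z_j-a\|\le t\|x-a\|$ and $\|z_j-x\|\le(1-t)\|x-a\|+\|g\|$. Therefore
$$\|z_j-y_j\|^2=(1-t)\|z_j-a\|^2+t\|z_j-x\|^2-t(1-t)\|x-a\|^2\le3R\|g\|.$$
Consequently,

$$\rho(y)\le\sqrt{3R\|g\|}+2R/n,\qquad y\in[a,x].\tag{3.8}$$

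For nonempty finite sets $A_\alpha\subset F$, write $A_\alpha\rightharpoonup y$ if every neighbourhood of $y$ eventually contains $A_\alpha$. Let $n_\alpha\to\infty$, and let $f_\alpha$ be a convex combination of the maps $f_a^{n_\alpha}$, $a\in A_\alpha$. We claim that

$$A_\alpha\rightharpoonup y,\quad x_\alpha\rightharpoonup x,\quad f_\alpha(x_\alpha)-x_\alpha\to0\quad\Longrightarrow\quad[y,x]\subset F.\tag{3.9}$$

Write $A_\alpha=\{a_i\}$, let $t_i$ be the weights, and put $g_i=f_{a_i}^{n_\alpha}(x_\alpha)-x_\alpha$. By (3.7) and (3.6),
$$\sum_it_i\|g_i\|^2\le2\sum_it_i\langle g_i,a_i-y\rangle+2\Big\langle\sum_it_ig_i,\,y-x_\alpha\Big\rangle\to0.$$
For each $\alpha$, choose an index $i$ that minimizes $\|g_i\|$. By (3.8), $\rho$ tends to zero uniformly on the corresponding segments $[a_i,x_\alpha]$. Lemma 2.2 proves (3.9).

**Step 6.** We introduce finite approximations of compact subsets of $F$ and prove (iv).

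Fix a nonempty compact set $Y\subset F$. From now on, $\alpha=(P,n)$ ranges over the pairs consisting of a finite-rank projection and a positive integer, directed componentwise. We keep the same letter for subnets.

For each $\alpha$, choose $a_1,\dots,a_k\in Y$ such that every point of $PY$ is within $1/n$ of some $Pa_i$. Let $\Delta_\alpha$ be the simplex of probability vectors in $\mathbb R^k$. For $\lambda\in\Delta_\alpha$, put
$$\operatorname{supp}\lambda=\{a_i:\lambda_i>0\},\qquad\beta(\lambda)=\sum_i\lambda_ia_i,\qquad f_\lambda=\sum_i\lambda_if_{a_i}^n.$$
Let $\Sigma_\alpha$ be the subcomplex of those $\lambda$ for which $P(\operatorname{supp}\lambda)$ has diameter at most $4/n$. Along any subnet,

$$\lambda_\alpha\in\Sigma_\alpha,\quad\beta(\lambda_\alpha)\rightharpoonup y\quad\Longrightarrow\quad\operatorname{supp}\lambda_\alpha\rightharpoonup y\ \text{ and }\ y\in Y.\tag{3.10}$$

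Define a continuous map $\kappa:C\to\Delta_\alpha$ by taking $\kappa_i(x)$ proportional to
$$\Big(\min_j\|P(x-a_j)\|+\frac1n-\|P(x-a_i)\|\Big)_+.$$
Then

$$\|P(x-a)\|\le\operatorname{dist}(Px,PY)+2/n,\qquad a\in\operatorname{supp}\kappa(x).\tag{3.11}$$

In particular, $\kappa(Y)\subset\Sigma_\alpha$.

To prove (iv), take $Y=F$. By Step 1 and (3.1), the selection
$$x\mapsto\sum_i\kappa_i(x)f^n_{h(a_i)}(x)$$
has a $1/n$-fixed point $x_\alpha$ with $\operatorname{dist}(Px_\alpha,PF)<1/n$. Along a subnet, $x_\alpha\rightharpoonup x\in F$. By (3.11), $\operatorname{supp}\kappa(x_\alpha)\rightharpoonup x$, and hence $h(\operatorname{supp}\kappa(x_\alpha))\rightharpoonup h(x)$. Now (3.9) gives $[h(x),x]\subset F$.

**Step 7.** We prove a principle from which both (ii) and (iii) will follow.

Let $Y\subset Z\subset F$ be nonempty compact sets. Let $M$ be a compact polyhedron, and let $\mu:Y'\to M$ be continuous on a neighbourhood $Y'$ of $Y$ in $C$. For each $\alpha$, suppose that selections $f_{\lambda,m}$, $(\lambda,m)\in\Delta_\alpha\times M$, are given and are jointly norm continuous in $(\lambda,m,x)$.

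Assume that the following hold whenever, along a subnet, $x_\alpha$ is a $1/n$-fixed point of $f_{\lambda_\alpha,m_\alpha}$ and $x_\alpha\rightharpoonup x$:

(a) $x\in Z$;

(b) if also $\lambda_\alpha\in\Sigma_\alpha$, $\beta(\lambda_\alpha)\rightharpoonup y$ and $m_\alpha=\mu(\beta(\lambda_\alpha))$, then $[y,x]\subset Z$.

We claim that

$$\dim\operatorname{im}\big(\widetilde H^*(Z)\to\widetilde H^*(Y)\big)\le\dim\widetilde H^*(M).\tag{3.12}$$

Extend a given class on $Z$ to a class $\xi$ on a compact neighbourhood $N$ of $Z$ in $C$. For all sufficiently large $\alpha$:

1. $\beta(\Sigma_\alpha)$ and the segments $[y,\beta\kappa(y)]$, $y\in Y$, lie in $N\cap Y'$;
2. every $1/n$-fixed point $x$ of every $f_{\lambda,m}$ lies in $N$;
3. for such a point, $[\beta(\lambda),x]\subset N$ whenever $\lambda\in\Sigma_\alpha$ and $m=\mu\beta(\lambda)$.

The first assertion follows from (3.10) and (3.11). If the second or third failed cofinally, a convergent subnet would contradict (a) or (b), because $Z$ lies in the interior of $N$.

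Fix such an $\alpha$, and choose $\Pi$ from Step 1 with $\varepsilon=1/n$. Apply Lemma 2.4 with
$$\Lambda=\Delta_\alpha\times M,\quad f(\lambda,m,x)=P_\Pi f_{\lambda,m}(x),\quad\Lambda'=\Sigma_\alpha,\quad j(\lambda)=(\lambda,\mu\beta(\lambda)).$$
By (3.2) and assertion 2, the coordinate $x$ defines maps $e:\operatorname{Fix}f\to N$ and $e':\operatorname{Fix}f'\to N$. By assertion 3, $e'$ is homotopic to $\beta\pi_{f'}$. Thus, on $\Sigma_\alpha$,
$$\beta^*\xi=\tau_{f'}\pi_{f'}^*\beta^*\xi=\tau_{f'}(e')^*\xi=j^*\tau_fe^*\xi.$$

Since $\Delta_\alpha$ is contractible, $\tau_fe^*\xi$ is pulled back from a class $\zeta$ on $M$. Hence $\beta^*\xi=(\mu\beta)^*\zeta$. By assertion 1, $\beta\kappa|_Y$ is homotopic to the inclusion of $Y$ inside $N\cap Y'$. Pulling back by $\kappa|_Y$ gives $\xi|_Y=(\mu|_Y)^*\zeta$, which proves (3.12).

**Step 8.** We prove (ii).

Choose a closed convex weak neighbourhood $W$ of $0$ such that the compact set
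$$Z=F\cap(\operatorname{St}(p)+W)$$
lies in $V$. There are a compact neighbourhood $Y\subset p+W$ of $p$ in $F$ and an integer $n_0$ with the following property. For $n\ge n_0$, every $1/n$-fixed point of a convex combination of the maps $f_a^n$, $a\in Y$, lies in $\operatorname{St}(p)+W$.

Indeed, otherwise we could choose counterexamples while $Y$ shrinks to $p$ and $n_0\to\infty$. A cluster point would lie outside the weak interior of $\operatorname{St}(p)+W$. By (3.9) it would also lie in $\operatorname{St}(p)$, which is impossible.

Apply Step 7 with $M$ a single point and $f_{\lambda,m}=f_\lambda$. Condition (a) follows from the choice of $Y$ and Lemma 2.2. In (b), relations (3.9) and (3.10) give $[y,x]\subset F$. Moreover, $y\in p+W$ and $x\in q+W$ for some $q\in\operatorname{St}(p)$, so
$$[y,x]\subset[p,q]+W\subset\operatorname{St}(p)+W.$$
Thus (b) holds, and the restriction is zero by (3.12).

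In degree zero, this says that every locally constant function on $Z$ is constant on $Y$. Components and quasicomponents of a compact Hausdorff space coincide, so $Y$ lies in one component of $Z$.

**Step 9.** We prove (iii).

**Step 9.1.** We define $M$ and $\mu$.

Let $y\in Y$. Since $[y,p]\not\subset F$, inequality (3.8) shows that $u=f_y^n(p)-p$ is nonzero for some $n$. By (3.7), $\langle u,y-p\rangle>0$. By compactness, there are $u_1,\dots,u_l\in Sp-p$ such that
$$\mu(y)=\frac{\sum_j\langle u_j,y-p\rangle_+\,u_j}{\sum_j\langle u_j,y-p\rangle_+}$$
is defined on a compact neighbourhood $Y'$ of $Y$ in $C$. This map is weak-to-norm continuous, and

$$\langle\mu(y),y-p\rangle>0,\qquad y\in Y'.\tag{3.13}$$

Let $G=\operatorname{conv}\{0,u_1,\dots,u_l\}\subset Sp-p$, and fix a polyhedral norm $|\cdot|$ on its span. For small $c>0$, the polyhedron
$$M=\{u\in G:|u|\ge c\}$$
contains $\mu(Y')$. It deformation retracts radially onto the section $\{|u|=c\}$ of the convex cone generated by $G$. This section is a sphere if the cone is a subspace, and is contractible otherwise. Hence $\dim\widetilde H^*(M)\le1$.

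For $m\in M$, define the selection $b_m(x)=P_{Sx}(p+m)$. Since $p+m\in Sp$, we have $\|b_m(x)-p-m\|\le\|x-p\|$. With $g=b_m(x)-x$, this becomes

$$\|g-m\|^2\le2\langle m-g,x-p\rangle.\tag{3.14}$$

**Step 9.2.** We show that $p$ has an open neighbourhood $U$ in $C$ that, for all sufficiently large $\alpha$, contains no $1/n$-fixed point of any map
$$s\,b_{\mu\beta(\lambda)}+(1-s)f_\lambda,\qquad s\in[0,1],\ \lambda\in\Sigma_\alpha.$$

Otherwise there is a subnet of such points with
$$x_\alpha\rightharpoonup p,\quad s_\alpha\to s,\quad\beta(\lambda_\alpha)\rightharpoonup y\in Y,\quad m_\alpha:=\mu\beta(\lambda_\alpha)\to m:=\mu(y).$$
Put $g_0=b_{m_\alpha}(x_\alpha)-x_\alpha$ and $w_0=x_\alpha-p$. For $a_i\in\operatorname{supp}\lambda_\alpha$, put
$$g_i=f_{a_i}^n(x_\alpha)-x_\alpha,\qquad w_i=(a_i-y)-(x_\alpha-p).$$
Step 4 applies with the weights $t_0=s_\alpha$ and $t_i=(1-s_\alpha)\lambda_{\alpha,i}$.

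By (3.6) and (3.14), $s_\alpha\|g_0-m_\alpha\|^2\to0$. Hence $s_\alpha g_0\to sm$, and so $\sum_{i\ge1}t_ig_i\to-sm$. On the other hand, (3.7) gives
$$\langle g_i,y-p\rangle=\langle g_i,a_i-x_\alpha\rangle-\langle g_i,w_i\rangle\ge-|\langle g_i,w_i\rangle|,\qquad i\ge1.$$
Summing with the weights $t_i$ and using (3.6), we obtain $-s\langle m,y-p\rangle\ge0$. By (3.13), $s=0$.

It follows that $f_{\lambda_\alpha}(x_\alpha)-x_\alpha\to0$. Then (3.9) yields $[y,p]\subset F$, contrary to $y\notin\operatorname{St}(p)$.

**Step 9.3.** We apply Step 7.

Choose a continuous function $\chi:C\to[0,1]$ that equals $1$ near $p$ and vanishes outside $U$. Put
$$f_{\lambda,m}(x)=\chi(x)b_m(x)+(1-\chi(x))f_\lambda(x).$$
Let $X_\alpha$ be the set of $1/n$-fixed points of all these maps, and let
$$X=\bigcap_\alpha\overline{\bigcup_{\alpha'\ge\alpha}X_{\alpha'}}.$$
Thus $X$ consists of the limits of subnets $x_\alpha\in X_\alpha$, and is a compact subset of $F$.

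We have $p\notin X$. Otherwise, along a subnet, $x_\alpha\rightharpoonup p$ and $b_{m_\alpha}(x_\alpha)-x_\alpha\to0$. Since $M$ is norm compact, (3.14) would give $m_\alpha\to0$, although $0\notin M$.

The set $\bigcup_{y\in Y}\operatorname{St}(y)$ contains $Y$ and misses $p$. It is compact, being a projection of the closed set $\{(y,x)\in Y\times F:[y,x]\subset F\}$. Let $Z$ be its union with $X$.

Condition (a) holds by the definition of $X$. In (b), Step 9.2 shows that eventually $\chi(x_\alpha)=0$, so (3.9) gives $[y,x]\subset\operatorname{St}(y)\subset Z$. Now (iii) follows from (3.12). □

**Corollary 3.2** *In Theorem 3.1, suppose that $H$ is separable and $F$ is segment-free. In the weak topology, $F$ is an acyclic Peano continuum, every continuous self-map of $F$ has a fixed point, and $F\setminus\{p\}$ has at most two components for each $p\in F$. If $F$ has covering dimension at most one, in particular if $H=\mathbb R^2$, then $F$ is a point or an arc.*

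*Proof* All stars are singletons. By (ii), components of open subsets of $F$ are open, so $F$ is locally connected. Together with (i) and (iv), this proves the first two assertions.

If $F\setminus\{p\}$ had three distinct components, let $Y$ consist of one point from each. For every $Z$ as in (iii), the restriction in degree zero would have rank two, which is impossible.

If $\dim F\le1$, restriction in $\check H^1$ to any closed subset is surjective. Hence $F$ contains no simple closed curve, so it is a dendrite. A dendrite that no point cuts into three or more components is a point or an arc [16]. Finally, a segment-free subset of $\mathbb R^2$ has empty interior, and therefore has dimension at most one. □

**Remark 3.3** Parts (ii) and (iii) go beyond the $R_\delta$ and absolute retract properties. The pseudo-arc is an $R_\delta$-set, but it contains no arc and is not locally connected. It is therefore not homeomorphic to any set $F$ in Theorem 3.1.

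Part (iii) also gives information about contractions. Suppose that $S$ has Lipschitz constant $k<1$ and $C\subset\{\|x\|\le R\}$. If $c>0$ and $k^2+4c^2R^2\le1$, then
$$(x,t)\mapsto Sx\times\{c\|x\|^2\}$$
is nonexpansive on $C\times[0,cR^2]$. Its fixed point set is the graph of $c\|\cdot\|^2$ over $F(S)$, which is segment-free. This graph is weakly compact, so it is homeomorphic to $F(S)$, and the weak and norm topologies agree on $F(S)$. Consequently a simple triod (the letter Y), although an absolute retract, is never homeomorphic to the fixed point set of such a contraction.

We turn to the converse direction.

**Theorem 3.4** *Let $H_0,H_2$ be real Hilbert spaces, with $H_2$ separable. Let $B\subset H_0$ be nonempty, norm compact and convex. Let $E\subset B\times H_2$ be weakly compact, with nonempty convex sections $E_t=\{y:(t,y)\in E\}$ for all $t\in B$. Then there are a bounded closed convex set $C\subset H_0\oplus H_2$ and a nonexpansive mapping $S:C\to KC(C)$, whose values are translates of $B$, such that $F(S)=E$.*

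*Proof* We may assume that $H_2\ne\{0\}$. For $v$ in a countable dense subset of the unit sphere of $H_2$ and $m\in\mathbb N$, consider the $m$-Lipschitz function
$$t\mapsto\sup_{(s,y)\in E}\big(\langle y,v\rangle-m\|s-t\|\big),\qquad t\in B.$$
By weak compactness, these functions decrease to $\max_{y\in E_t}\langle y,v\rangle$ as $m\to\infty$. Enumerate them as $h_j$, $j\ge1$, with corresponding vectors $v_j$ and constants $m_j$. By separation,
$$E_t=\{y:\langle y,v_j\rangle\le h_j(t)\text{ for all }j\ge1\}.$$

Let $T_j(t,y)$ be the projection of $y$ onto the $j$th half-space. It replaces the coordinate $\langle y,v_j\rangle$ by its minimum with $h_j(t)$. Hence
$$\|T_j(t,y)-T_j(t',y')\|^2\le\|y-y'\|^2+m_j^2\|t-t'\|^2.$$
We average these maps, following Bruck [3]. Put $T_0(t,y)=y$, $c_j=2^{-j}m_j^{-2}$ for $j\ge1$, and $c_0=1-\sum_{j\ge1}c_j$. Let $B'$ be a closed ball containing all the sections, and define
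$$C=B\times B',\qquad T(t,y)=P_{B'}\sum_{j\ge0}c_jT_j(t,y),\qquad S(t,y)=B\times\{T(t,y)\}.$$
By convexity of the squared norm, $T$ is nonexpansive, and so is $S$. Clearly $E\subset F(S)$.

Conversely, suppose that $y=T(t,y)$, and take $w\in E_t$. By (2.1),
$$\|y-w\|^2\le\sum_jc_j\|T_j(t,y)-w\|^2\le\|y-w\|^2-\sum_jc_j\|T_j(t,y)-y\|^2.$$
Thus $T_j(t,y)=y$ for all $j$, so $y\in E_t$. □

Theorems 3.1 and 3.4 together determine the segment-free sets that can appear in the second space of a split problem.

**Theorem 3.5** *Let $\Omega$ be a nonempty segment-free subset of a separable real Hilbert space $H_2$. The following are equivalent:*

(i) *$\Omega=A(F(S))$ for some real Hilbert space $H_1$, bounded linear operator $A:H_1\to H_2$, bounded closed convex set $C\subset H_1$, and nonexpansive mapping $S:C\to KC(C)$.*

(ii) *$\Omega$ is a Peano continuum in the weak topology.*

(iii) *Statement (i) holds with $H_1=\mathbb R\oplus H_2$, with $A(t,y)=y$, and with all values of $S$ segments.*

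*Proof* (i)$\Rightarrow$(ii). We use the weak topologies. By Theorem 3.1(i), $\Omega$ is a continuum, and it is metrizable because $H_2$ is separable. Since $\Omega$ is segment-free, $A$ is constant on each star.

Let $O'$ be a component of an open set $O\subset\Omega$, and let $p\in F(S)\cap A^{-1}(O')$. Then $\operatorname{St}(p)\subset A^{-1}(O)$. By Theorem 3.1(ii), some neighbourhood of $p$ lies in a connected subset of $F(S)\cap A^{-1}(O)$, and hence in $A^{-1}(O')$. Therefore $F(S)\cap A^{-1}(O')$ is open in $F(S)$. The map $A:F(S)\to\Omega$ is a quotient map, so $O'$ is open. Thus $\Omega$ is locally connected.

(ii)$\Rightarrow$(iii). By the Hahn–Mazurkiewicz theorem, there is a weakly continuous surjection $[0,1]\to\Omega$. Apply Theorem 3.4 to its graph.

The implication (iii)$\Rightarrow$(i) is immediate. □

The next theorem is an analogue, for connectedness, of Ray's characterization of bounded convex sets by the fixed point property [18]. For $C=H$, disconnected fixed point sets were found in [20].

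**Theorem 3.6** *Let $C$ be a closed convex subset of a real Hilbert space, containing three noncollinear points. Then $C$ is bounded if and only if every nonempty fixed point set of a nonexpansive mapping $S:C\to KC(C)$ is weakly connected.*

*Proof* One direction is Theorem 3.1(i). Suppose that $C$ is unbounded. We construct two disjoint nonempty closed convex subsets of $C$ at distance zero.

Translate the centroid of the three given points to $0$. Choose $x_n\in C$ with $\|x_n\|\to\infty$ and $x_n/\|x_n\|\rightharpoonup v$. In the plane of the three points, choose $d\ne0$ with $\pm d\in C$ and $\langle d,v\rangle=0$. Put
$$C_1=C\cap d^\perp,\qquad\theta_n=\frac{\|d\|^2}{\|d\|^2+|\langle x_n,d\rangle|}.$$
With a suitable sign, $y_n=\theta_nx_n\pm(1-\theta_n)d$ belongs to $C_1$. Since $\langle x_n,d\rangle=o(\|x_n\|)$, we have $\|y_n\|\to\infty$. By the uniform boundedness principle, we may pass to a subsequence and find $e$ with $\langle y_n,e\rangle\to\infty$.

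Choose $w_n\in(y_n,d]$ with $\|w_n-y_n\|\to0$, and let $C_2=\overline{\operatorname{conv}}\{w_n\}$. Then $\langle w_n,d\rangle>0$ and $\langle w_n,e\rangle\to\infty$. If convex combinations $w$ of the $w_n$ have $\langle w,e\rangle$ bounded above, they all put weight at least $1/2$ on one fixed finite set of indices. Their values $\langle w,d\rangle$ are therefore bounded away from zero. Hence $C_1\cap C_2=\emptyset$, although the distance between these sets is zero.

The mapping $Sx=[P_{C_1}x,P_{C_2}x]$ is nonexpansive. If $x=(1-s)P_{C_1}x+sP_{C_2}x$ with $0<s<1$, then $x$ is a critical point, and thus a minimizer, of the convex function
$$(1-s)\operatorname{dist}(\cdot,C_1)^2+s\operatorname{dist}(\cdot,C_2)^2.$$
But the infimum of this function is zero and is not attained. So $F(S)=C_1\cup C_2$, which is weakly disconnected. □

**Theorem 3.7** *Let $H$ be a separable infinite-dimensional real Hilbert space, let $C=\{x:\|x\|\le R\}$ with $R>0$, and let $\emptyset\ne\Omega\subset C$. The following are equivalent:*

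(i) *$\Omega$ is weakly compact.*

(ii) *$\Omega=F(S)$ for a nonexpansive mapping $S:H\to KC(H)$.*

(iii) *$\Omega=F(S)$ for a nonexpansive mapping $S:C\to K(C)$.*

*Proof* By Lemma 2.2, each of (ii) and (iii) implies (i). Assume (i), identify $H$ with $\ell_2$, and let $Jx=(2^{-k}x_k)_{k\ge1}$. The operator $J$ is compact and injective.

To prove (ii), put $v=(2^{-k})_{k\ge1}$, which is not in the range of $J$, and define
$$\omega(x)=\min_{p\in\Omega}\|J^{1/2}(x-p)\|,\qquad Sx=(I-J)x+\omega(x)v+J(\overline{\operatorname{conv}}\,\Omega).$$
The values are compact and convex, and $\omega$ vanishes exactly on $\Omega$. For $u=x-y$ and $a=\omega(x)-\omega(y)$, we have $a^2\le\sum_k2^{-k}u_k^2$. Hence
$$\mathcal H(Sx,Sy)^2\le\sum_k\big((1-2^{-k})u_k+2^{-k}a\big)^2\le\sum_k(1-2^{-k})u_k^2+a^2\le\|u\|^2.$$
Clearly $\Omega\subset F(S)$. If $x\in Sx$, then $\omega(x)v$ lies in the range of $J$. Thus $\omega(x)=0$ and $x\in\Omega$.

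To prove (iii), take $Sx=P_C((I-J)x+J\Omega)$. This mapping is nonexpansive, has compact values, and fixes every point of $\Omega$. If $x\in Sx$, then $J(p-x)=\lambda x$ for some $p\in\Omega$ and $\lambda\ge0$ with $\lambda(R-\|x\|)=0$. If $\lambda>0$, then
$$\|x\|=\|(J+\lambda I)^{-1}Jp\|\le\frac{R}{1+2\lambda}<R,$$
a contradiction. Hence $\lambda=0$ and $x=p$. □

We finish with examples on bounded domains, all obtained from Theorem 3.4.

**Example 3.8** (a) *A fixed point set that is an arc in the weak topology and is totally disconnected in norm.* Enumerate the rationals of $(0,1)$ as $(q_k)$, and put
$$\ell(t)=\sum_{q_k<t}2^{-k},\qquad t\in[0,1].$$
This function is lower semicontinuous and strictly increasing, and its range contains no nondegenerate interval. Choose continuous functions $0=\ell_0\le\ell_1\le\cdots$ converging pointwise to $\ell$, and define
$$\gamma(t)=\Big(\sqrt{\ell_j(t)-\ell_{j-1}(t)}\Big)_{j\ge1}\in\ell_2.$$
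The map $\gamma$ is bounded and has continuous coordinates, so it is weakly continuous. Its graph $E$ is a weak arc, and $E=F(S)$ for a segment-valued nonexpansive mapping $S$. On $E$, the norm continuous function $(t,y)\mapsto\|y\|^2=\ell(t)$ is injective and has totally disconnected range. Hence $E$ is totally disconnected in norm.

(b) *The segments cannot be omitted from Theorem 3.1(ii)–(iv).* The closure of the graph of $\sin(1/t)$, $0<t\le1$, is a fixed point set that is not locally connected. The set $([-1,1]\times\{0\})\cup(\{0\}\times[0,1])$ is a fixed point set that one point cuts into three components. Kinoshita's continuum without the fixed point property [11] consists of a disc with vertical unit segments over the boundary circle and over a spiral converging to that circle. It too is a fixed point set.

(c) *The common solution set inherits no connectedness.* Let $\Omega\subset H_0$ be any nonempty norm compact set. Let $B=\overline{\operatorname{conv}}\,\Omega$, and realize the graph of $\operatorname{dist}(\cdot,\Omega)$ over $B$ as $F(S)$. In (1.1), take $A(t,y)=y$, $Q=\{0\}$, $D=0$, and all bifunctions zero. Then $\Gamma=\Omega\times\{0\}$.

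## 4 Conclusion

For nonexpansive mappings with compact convex values on bounded closed convex subsets of a Hilbert space, several consequences of convexity survive the removal of the endpoint condition, provided that the weak topology is used. Acyclicity always survives, while local acyclicity and the fixed point property can fail only in the presence of segments of fixed points. Neither the boundedness of the domain nor the convexity of the values can be dropped.

Our characterization of linear images covers segment-free sets only. For sets containing segments, Theorems 3.1 and 3.4 supply necessary conditions and sufficient conditions that we have not shown to coincide. We also leave open whether a segment-free fixed point set in Corollary 3.2 must be an absolute retract.
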